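# Sharp Limits on Retuning the Rotation in the Modified Newton-PAGSOR Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Newton-PAGSOR method of Ma, Wu and Song rotates every Jacobian matrix of a complex symmetric nonlinear system through the same angle. Its inner iteration needs less. If the numerical range of each Jacobian lies in a sector of half-angle $\theta<\pi/2$ that may turn with the point, then retuning the rotation gives the convergence factor $\tan^2(\theta/2)$. We determine how far the sector can turn for holomorphic systems in $n\ge2$ unknowns. On the Euclidean unit ball, the largest possible turning within radius $r$ is $\sqrt\Lambda\int_0^r(1-t)^{-1/2-2\theta/\pi}\,\mathrm dt$, up to factors depending only on $\theta$. Here $\Lambda$ is the ratio of the two largest eigenvalues of the real part of the rotated Jacobian at the center. When $\theta\sqrt\Lambda\le1/50$, fixed parameters attain the factor $O(\Lambda)\tan^2(\theta/2)$ on the whole ball, and this order is optimal. On a bounded convex domain with $C^{1,p}$ boundary, $0<p\le1$, the number of solutions is finite if $\theta<\pi p/(2+2p)$, and this threshold is sharp for every $p$. For the ball the threshold is $\pi/4$, the half-angle assumed by Ma, Wu and Song. At that value we give an explicit system with infinitely many solutions.

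**Keywords** Modified Newton-PAGSOR method · Complex symmetric Jacobian matrix · Numerical range · Parameter selection · Holomorphic rigidity

**Mathematics Subject Classification** 65H10 · 65F10 · 32H02

## 1 Introduction

This paper concerns the system

$$F(u)=0,\tag{1}$$

where $F:\mathbb D\to\mathbb C^n$ is complex differentiable, and hence holomorphic, on an open convex set $\mathbb D\subset\mathbb C^n$. A complex symmetric Jacobian matrix can be written as

$$F'(u)=W(u)+\mathrm iT(u)\tag{2}$$

with real symmetric $W(u)$ and $T(u)$. The modified Newton method [2],

$$v_k=u_k-F'(u_k)^{-1}F(u_k),\qquad u_{k+1}=v_k-F'(u_k)^{-1}F(v_k),\tag{3}$$

then requires two complex symmetric linear solves per step.

These solves can be done in real arithmetic. The generalized successive overrelaxation (GSOR) method of Bai, Parlett and Wang [1] was adapted to complex symmetric systems in [12]. A second relaxation parameter was added in [3]. In [4] the system was first multiplied by $\omega-\mathrm i$, which rotates its numerical range. For positive definite $W$ and positive semi-definite $T$, this yields a convergence factor of at most $3-2\sqrt2$. Huang et al. [5] combined both devices in the preconditioned accelerated GSOR (PAGSOR) method. Ma, Wu and Song [6] used PAGSOR inside (3), with one parameter triple $(\alpha,\beta,\omega)$ throughout. They analyzed the local convergence of the resulting MN-PAGSOR method and left the choice of parameters open.

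The definiteness assumption of [6] places the numerical ranges of all Jacobians in one quadrant. When it holds on all of $\mathbb D$, the Noshiro–Warschawski argument [8, 14] shows that (1) has at most one solution. The inner iteration, however, sees only one Jacobian at a time. It is therefore natural to ask only that each numerical range lie in *some* sector of half-angle $\theta$, and to retune the rotation at each outer step. We ask how much this extension can gain.

For $n=1$ the relaxed condition says only that $F'\neq0$, and the sector may turn arbitrarily. For $n\ge2$ the answer is governed by

$$J_\theta(r)=\int_0^r(1-t)^{-\frac12-\frac{2\theta}{\pi}}\,\mathrm dt\tag{4}$$

and by the ratio $\Lambda$ of the two largest eigenvalues of the Hermitian part of the rotated matrix $F'(0)$. We prove the following.

* On the unit ball, the bisector of the numerical range turns by at most $18\,\theta(\cos\theta)^{-3/2}\sqrt\Lambda\,J_\theta(r)$ within radius $r$. In every dimension $n\ge2$, an example turns by at least $\frac1{32}\sin\theta(\cos\theta)^{1/2}\sqrt\Lambda\,J_\theta(r)$.
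* If $\theta\sqrt\Lambda\le1/50$, every such symmetric system on the ball is a constant multiple of one satisfying the assumption of [6]. Fixed parameters then lose a factor of order $\Lambda$, in the worst case, against the retuned factor $\tan^2(\theta/2)$.
* On bounded convex $C^{1,p}$ domains, the condition $\theta<\pi p/(2+2p)$ forces finitely many solutions, and equality does not. On the ball, letting the quadrant of [6] turn allows infinitely many solutions, while any narrower sector allows only finitely many.

The closest earlier results known to us concern holomorphic maps whose Jacobians have uniformly bounded condition number. Their rigidity for $n\ge2$ was studied by Marden and Rickman [7], and Poletsky [10] proved that their Jacobian determinants are bounded on bounded smooth domains. Our results are of the same kind. A sector condition, however, allows the condition number to grow like a negative power of the distance to the boundary, and this growth produces the critical angle. Phases of a single sectorial matrix, and linear iterations based on them, are treated in [13, 15]. Our tools are classical: the Schwarz–Pick lemma, complex tangential discs [11], and the method of characteristics.

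Section 2 describes the retuned method. Section 3 proves the upper bounds, which do not use symmetry. Section 4 gives the symmetric examples and the consequences for fixed parameters, and Sect. 5 concludes.

## 2 The MN-PAGSOR Method with a Retuned Rotation

Throughout, $n\ge2$, norms are Euclidean, and $\mathbb B$ is the open unit ball of $\mathbb C^n$. Orthogonality refers to the Hermitian inner product. For $0<\theta<\pi/2$ we put

$$\Sigma_\theta=\{r\mathrm e^{\mathrm it}:r>0,\ |t|\le\theta\},\qquad s=\frac{4\theta}{\pi},\qquad q(\theta)=\tan^2\frac\theta2 .$$

### 2.1 The PAGSOR Iteration with an Arbitrary Rotation

Multiply a linear system with matrix $W+\mathrm iT$ by $\mathrm e^{-\mathrm i\varphi}$. It becomes $(W_\varphi+\mathrm iT_\varphi)(x+\mathrm iy)=f_1+\mathrm if_2$, where

$$W_\varphi=\cos\varphi\,W+\sin\varphi\,T,\qquad T_\varphi=\cos\varphi\,T-\sin\varphi\,W.$$

One PAGSOR sweep is

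$$\begin{cases}W_\varphi x_{j+1}=(1-\alpha)W_\varphi x_j+\alpha T_\varphi y_j+\alpha f_1,\\ W_\varphi y_{j+1}=(1-\beta)W_\varphi y_j-\beta T_\varphi x_{j+1}+\beta f_2.\end{cases}\tag{5}$$

For $0<\varphi<\pi/2$ this is the iteration of [5, 6] with $\omega=\cot\varphi$. We allow every real $\varphi$.

Let $Q$ be the iteration matrix of (5). Triangularizing $W_\varphi^{-1}T_\varphi$ shows that the eigenvalues of $Q$ are the roots of

$$(\lambda+\alpha-1)(\lambda+\beta-1)+\alpha\beta\mu^2\lambda,\tag{6}$$

where $\mu$ runs over the eigenvalues of $W_\varphi^{-1}T_\varphi$.

If the numerical range of $W_\varphi+\mathrm iT_\varphi$ lies in $\Sigma_\theta$, then $W_\varphi\succ0$ and $\mu\in[-\tan\theta,\tan\theta]$. Take $\alpha=\beta=1-q$ with $q=q(\theta)$. The roots of (6) have product $q^2$ and sum $2q-(1-q)^2\mu^2\in[-2q,2q]$. This recovers the known factor [4, 12]

$$\rho(Q)=q(\theta),\qquad q(\pi/4)=3-2\sqrt2.\tag{7}$$

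### 2.2 The Retuned Method

**Definition 1** A holomorphic map $F:\mathbb D\to\mathbb C^n$ belongs to $\mathcal S(\mathbb D,\theta)$ if, for every $u\in\mathbb D$, there is a real $\varphi$ such that $\mathrm e^{-\mathrm i\varphi}x^*F'(u)x\in\Sigma_\theta$ for all $x\ne0$.

The systems of [6] satisfy this with $\theta=\pi/4$ and the constant angle $\varphi=\pi/4$.

For $F\in\mathcal S(\mathbb D,\theta)$, the function

$$h_x(u)=x^*F'(u)x$$

has no zeros on the simply connected set $\mathbb D\times(\mathbb C^n\setminus\{0\})$. We fix a logarithm $g_x(u)$ of it that is continuous in $(u,x)$ and holomorphic in $u$. For fixed $u$, the values $\operatorname{Im}g_x(u)$ fill a compact interval of length at most $2\theta$. Its midpoint $\varphi_F(u)$ is continuous in $u$, and we call it the *phase* of $F$. Thus

$$|\operatorname{Im}g_x-\varphi_F|\le\theta,\qquad |\operatorname{Im}(g_x-g_y)|\le2\theta .\tag{8}$$

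Let $H(u)\succ0$ be the Hermitian part of $\mathrm e^{-\mathrm i\varphi_F(u)}F'(u)$. In the symmetric case, $H(u)$ is the matrix $W_\varphi$ of (5) for $\varphi=\varphi_F(u)$.

For symmetric Jacobians, the retuned method treats the two systems in (3) by $l\ge1$ and $m\ge1$ sweeps, started from zero, with $\varphi=\varphi_F(u_k)$ and $\alpha=\beta=1-q(\theta)$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, we obtain, as in [6, (27)],

$$\begin{cases}v_k=u_k-(I-Q(u_k)^l)F'(u_k)^{-1}F(u_k),\\ u_{k+1}=v_k-(I-Q(u_k)^m)F'(u_k)^{-1}F(v_k).\end{cases}$$

Since $Q(u)$ is continuous, this step is differentiable at any solution $u_*$, with derivative $Q(u_*)^{l+m}$. By (7) and Ostrowski's theorem [9, Sect. 10.1], the method converges locally with R-factor $q(\theta)^{l+m}$. Local convergence therefore extends to all symmetric systems in $\mathcal S(\mathbb D,\theta)$. It remains to find out how large this class is.

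## 3 Rigidity of the Phase

In this section $F\in\mathcal S(\mathbb D,\theta)$, and $\partial_c$ denotes the complex derivative in the direction $c$.

**Lemma 1** (Schwarz–Pick lemma for a strip) *If $G$ is holomorphic for $|t|<R$ and $|\operatorname{Im}G|\le B$, then*

$$|G'(t)|\le\frac{4B}{\pi}\,\frac{R}{R^2-|t|^2},\qquad |G(t)-G(0)|\le\frac{2B}{\pi}\ln\frac{R+|t|}{R-|t|}.$$

The first bound follows from the usual Schwarz–Pick lemma for $\tanh(\pi G/(4B))$, and the second follows by integration. By (8), the lemma applies to $g_x-g_y$ on any analytic disc in $\mathbb D$, with $2B/\pi=s$.

**Lemma 2** *Let $e,x,y$ be nonzero vectors.*

(i) $|x^*F'y|\le\sec\theta\,|h_xh_y|^{1/2}$ *on $\mathbb D$.*

(ii) *Suppose that $\mathbb D$ contains the disc $\{u_0+tc:|t|<R\}$. At the point $u_0+tc$ put $N=R/(R^2-|t|^2)$. Then*

$$|\partial_cg_x-\partial_cg_e|\le2sN,\qquad \bigl|x^*\bigl(\partial_cF'-(\partial_cg_e)F'\bigr)y\bigr|\le4sN\sec\theta\,|h_xh_y|^{1/2}.$$

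(iii) *With $b=x^*F'y/h_x$,*

$$\partial_yg_x=\frac{x^*(\partial_xF')y}{h_x},\qquad \partial_yg_x-b\,\partial_xg_x=\partial_xb=\frac{x^*\bigl(\partial_xF'-(\partial_xg_x)F'\bigr)y}{h_x}.$$

**Proof** (i) We can write $\mathrm e^{-\mathrm i\varphi_F}F'=H^{1/2}(I+\mathrm iS)H^{1/2}$, where $S$ is Hermitian and $\|S\|\le\tan\theta$. Hence $\|I+\mathrm iS\|\le\sec\theta$ and

$$x^*Hx\le|h_x|\le\sec\theta\,x^*Hx.\tag{9}$$

These facts give (i).

(ii) The first bound is Lemma 1 for $g_x-g_e$. Put $Z=\partial_cF'-(\partial_cg_e)F'$. Then $x^*Zx=h_x(\partial_cg_x-\partial_cg_e)$ for every $x\ne0$. By (9), the numerical radius of $H^{-1/2}ZH^{-1/2}$ is at most $2sN\sec\theta$. The norm of a matrix is at most twice its numerical radius, so (9) gives the second bound.

(iii) Mixed derivatives commute, so

$$\partial_yh_x=x^*(\partial_yF')x=x^*(\partial_xF')y=\partial_x(bh_x).$$

Dividing by $h_x$ proves all the identities. ∎

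Part (iii) exchanges a derivative normal to the boundary for a tangential one. The next lemma integrates it along characteristics.

**Lemma 3** *Let $\nu,v$ be orthonormal, let $u(\delta,w)=\xi+\delta\nu+wv$ with $\xi\in\mathbb C^n$, and let $b=v^*F'\nu/h_v$. Let $\tau\ge1/2$, and let $\varepsilon,c,\delta_0,B_0,B_1$ be positive numbers with $2B_0\delta_0^\varepsilon<c$. Suppose that, for $0<\delta\le\delta_0$ and complex $w$ with $|w|\le c\delta^\tau$, the point $u(\delta,w)$ lies in $\mathbb D$ and satisfies*

$$|b|\le B_0\delta^{\tau+\varepsilon-1},\qquad|\partial_vb|\le B_1\delta^{\varepsilon-1}.$$

*Then, whenever $0<\delta'<\delta\le\delta_0$, there is a $w$ such that*

$$|w|\le2B_0\delta^{\tau+\varepsilon},\qquad |g_v(u(\delta,w))-g_v(u(\delta',0))|\le B_1\delta^\varepsilon/\varepsilon .$$

**Proof** Solve $w'(t)=-b(u(t,w(t)))$ for $t\ge\delta'$, with $w(\delta')=0$. As long as $t\le\delta_0$ and $|w(t)|\le ct^\tau$, integration gives

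$$|w(t)|\le2B_0t^{\tau+\varepsilon}<ct^\tau.$$

The solution therefore exists, and obeys this bound, up to $t=\delta_0$. By Lemma 2(iii), the derivative of $g_v(u(t,w(t)))$ is $\partial_\nu g_v-b\,\partial_vg_v=\partial_vb$. Integrating from $\delta'$ to $\delta$ finishes the proof. ∎

For $\mathbb D=\mathbb B$, let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $H(0)$, and put $\Lambda_F=\lambda_1/\lambda_2$. This ratio can be much smaller than the condition number. For the five-point Laplacian, for instance, it tends to $1$ as the mesh is refined.

**Theorem 1** *Let $n\ge2$, $0<\theta<\pi/2$ and $F\in\mathcal S(\mathbb B,\theta)$. Then, for all $u\in\mathbb B$,*

$$|\varphi_F(u)-\varphi_F(0)|\le\frac{18\,\theta}{(\cos\theta)^{3/2}}\sqrt{\Lambda_F}\;J_\theta(\|u\|).\tag{10}$$

For $\theta<\pi/4$ we have $J_\theta(r)\le2\pi/(\pi-4\theta)$. At $\theta=\pi/4$ we have $J_\theta(r)=\ln\frac1{1-r}$, and for larger $\theta$ the integral grows like $(1-r)^{1/2-2\theta/\pi}$.

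**Proof** Put $L=(\Lambda_F\sec\theta)^{1/2}\ge1$, $r=\|u\|$ and $J=J_\theta(r)$. We may assume $r>0$. Since $14s<18\theta$, it suffices to bound the left side of (10) by $14sLJ\sec\theta$.

*Step 1: a tangential direction.* Let $\zeta$ be a unit vector. The span of two leading eigenvectors of $H(0)$ contains a unit vector $v\perp\zeta$. By (9), $|h_\zeta(0)/h_v(0)|\le L^2$. Lemma 1, applied to $g_\zeta-g_v$ on discs through the origin, gives

$$\left|\frac{h_\zeta(u')}{h_v(u')}\right|^{1/2}\le L\left(\frac{1+\|u'\|}{1-\|u'\|}\right)^{s/2},\qquad u'\in\mathbb B.\tag{11}$$

*Step 2: maxima on spheres.* Fix $e\ne0$ and a sign, and let

$$M(t)=\max_{\|u'\|=t}\ \pm\operatorname{Im}\bigl(g_e(u')-g_e(0)\bigr).$$

This function is locally Lipschitz on $[0,1)$, and $M(0)=0$. Suppose that $M$ is differentiable at $t>0$ and that the maximum is attained at $t\zeta$. Comparison with the points $t'\zeta$, $t'<t$, gives $M'(t)\le|\partial_\zeta g_e(t\zeta)|$.

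Choose $v$ for this $\zeta$ as in Step 1. Both $v$ and $\mathrm iv$ are tangent to the sphere at the maximum, so $\partial_vg_e(t\zeta)=0$. The disc centered at $t\zeta$ in the direction $v$ has radius $(1-t^2)^{1/2}$. Hence Lemma 2(ii) and (iii) give, at $t\zeta$,

$$|\partial_\zeta g_v|=\frac{|v^*(\partial_vF')\zeta|}{|h_v|}\le\frac{4s\sec\theta}{(1-t^2)^{1/2}}\left|\frac{h_\zeta}{h_v}\right|^{1/2}.$$

Lemma 2(ii) also gives $|\partial_\zeta g_e-\partial_\zeta g_v|\le2s/(1-t^2)$. Using (11) and integrating, we obtain

$$|\operatorname{Im}(g_e(u)-g_e(0))|\le4sL\sec\theta\int_0^r\frac{(1+t)^{(s-1)/2}}{(1-t)^{(s+1)/2}}\,\mathrm dt+s\ln\frac{1+r}{1-r}.\tag{12}$$

This holds for every $e$. Since $\varphi_F$ is the mean of $\max_e\operatorname{Im}g_e$ and $\min_e\operatorname{Im}g_e$, the right side of (12) also bounds $|\varphi_F(u)-\varphi_F(0)|$.

If $s\ge1$, the integral in (12) is at most $\sqrt2J$ and the logarithm is at most $2J$. This proves the theorem for $\theta\ge\pi/4$.

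*Step 3: the case $s<1$, away from the boundary.* Put

$$\varepsilon=\frac{1-s}2,\qquad \delta_0=(16L)^{-1/\varepsilon},\qquad \sigma=(1-r)^\varepsilon,$$

so that $J=(1-\sigma)/\varepsilon$. Now $\sec\theta\le\sqrt2$, and the first term of (12) is at most $5.7sLJ$. Note also that $\ln(16L)\le2.8L$.

Suppose that $r\le1-\delta_0$, that is, $\sigma\ge1/(16L)$. The function $\ln(1/\sigma)/(1-\sigma)$ is decreasing, so

$$\ln\frac{1+r}{1-r}\le2\ln\frac1{1-r}=2J\,\frac{\ln(1/\sigma)}{1-\sigma}\le\frac{32}{15}J\ln(16L)\le6LJ.$$

The right side of (12) is then at most $12sLJ$.

*Step 4: the case $s<1$, near the boundary.* Let $u=(1-\delta')\zeta$ with $\|\zeta\|=1$ and $\delta'<\delta_0$. Choose $v$ as in Step 1. We apply Lemma 3 with $\xi=\zeta$, $\nu=-\zeta$, $\tau=1/2$ and $c=1/\sqrt2$.

A point $u'=(1-\delta)\zeta+wv$ with $0<\delta\le\delta_0$ and $|w|^2\le\delta/2$ satisfies

$$1-\|u'\|^2\ge\frac\delta2,\qquad\frac{1+\|u'\|}{1-\|u'\|}\le\frac8\delta.\tag{13}$$

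The disc centered at $(1-\delta)\zeta$ in the direction $v$ has radius at least $\sqrt\delta$, so $N\le2\delta^{-1/2}$ at $u'$. Lemma 2 and (11) therefore give

$$|b|\le4L\delta^{-s/2},\qquad|\partial_vb|\le32sL\delta^{-(1+s)/2}.$$

These are the hypotheses of Lemma 3 with $B_0=4L$ and $B_1=32sL$, and $2B_0\delta_0^\varepsilon=1/2<c$. We obtain a point $u'$ that satisfies (13) with $\delta=\delta_0$ and

$$|g_v(u)-g_v(u')|\le2s/\varepsilon.$$

Now apply (12) at $u'$ with $e=v$, and apply (8) at $u$ and at $0$. Since $J_\theta(\|u'\|)\le1/\varepsilon$,

$$|\varphi_F(u)-\varphi_F(0)|\le2\theta+\frac{2s}\varepsilon+\frac{5.7sL}\varepsilon+s\ln8+\frac{s\ln(16L)}\varepsilon\le\frac{12.4\,sL}\varepsilon .$$

The last step uses $2\theta=\pi s/2$ and $\varepsilon<1/2$. Finally, $\sigma<1/16$ gives $1/\varepsilon\le16J/15$, so this bound is at most $14sLJ$. ∎

We now turn to general convex domains and to the number of solutions.

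**Theorem 2** *Let $n\ge2$ and $0<p\le1$. Let $\mathbb D$ be bounded, open and convex, with $C^{1,p}$ boundary. Suppose that $F\in\mathcal S(\mathbb D,\theta)$ and*

$$\theta<\theta_p:=\frac{\pi p}{2(1+p)}.$$

*Then $\varphi_F$ is bounded. Moreover, $\mathbb D$ is the union of finitely many convex open sets, on each of which one constant rotation makes the Hermitian part of $F'$ positive definite. The number of solutions of $F(u)=f$ is finite and is bounded independently of $f\in\mathbb C^n$.*

**Proof** Put $\tau=1/(1+p)$. The hypothesis says that $s<2(1-\tau)$, so we can fix $\gamma>1$ with

$$\varepsilon:=1-\tau-\gamma s/2>0.$$

For $\xi\in\partial\mathbb D$, let $\nu=\nu(\xi)$ be the inner unit normal, and let $v\perp\nu$ be a unit vector. All constants below are independent of $\xi$ and $v$, and $C$ may change from line to line.

By the regularity of the boundary, $\xi+y\in\mathbb D$ whenever $y$ is small and $\operatorname{Re}(\nu^*y)>C\|y\|^{1+p}$. Hence there are $\delta_1,c>0$ such that $\mathbb D$ contains the sectors

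$$\{\xi+z\nu:\ 0<|z|<\delta_1,\ |\arg z|<\pi/(2\gamma)\}$$

and the discs

$$\{\xi+\delta\nu+wv:\ |w|<4c\delta^\tau\},\qquad0<\delta<\delta_1.\tag{14}$$

*Step 1: the phase is bounded.* Apply Lemma 1 to

$$G(t)=(g_\nu-g_v)\Bigl(\xi+\delta_1\bigl(\tfrac{1+t}2\bigr)^{1/\gamma}\nu\Bigr),\qquad|t|<1.$$

The points with $t=0$ form a compact subset of $\mathbb D$, so $|G(0)|\le C$. For $\delta\le2^{-1/\gamma}\delta_1$ we get

$$|(g_\nu-g_v)(\xi+\delta\nu)|\le C+\gamma s\ln(\delta_1/\delta).$$

By Lemma 1 on (14), moving to any $|w|\le2c\delta^\tau$ adds at most $s\ln3$. Thus Lemma 2(i) shows that $b=v^*F'\nu/h_v$ satisfies

$$|b|\le C\delta^{-\gamma s/2}=C\delta^{\tau+\varepsilon-1}\qquad(|w|\le2c\delta^\tau).$$

Cauchy's estimate gives $|\partial_vb|\le C\delta^{\varepsilon-1}$ for $|w|\le c\delta^\tau$. Lemma 3 therefore applies with a small $\delta_0$ independent of $\xi$ and $v$.

The points $\xi+\delta_0\nu+wv$ with $|w|\le c\delta_0^\tau$ form a compact subset of $\mathbb D$. Lemma 3 with $\delta=\delta_0$ then shows that $|g_v(\xi+\delta'\nu)|\le C$ for $0<\delta'<\delta_0$. Every point of $\mathbb D$ at distance $\delta'<\delta_0$ from the boundary has the form $\xi+\delta'\nu(\xi)$, with $\xi$ a nearest boundary point. The remaining points of $\mathbb D$ form a compact set. By (8), $\varphi_F$ and all the functions $\operatorname{Im}g_x$ are uniformly bounded on $\mathbb D$.

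*Step 2: boundary limits.* We may now apply Lemma 1 to $g_v$ itself on (14). This gives

$$|g_v(\xi+\delta\nu+wv)-g_v(\xi+\delta\nu)|\le C|w|\delta^{-\tau}\qquad(|w|\le c\delta^\tau).$$

Taking $w$ from Lemma 3, we find

$$|g_v(\xi+\delta\nu)-g_v(\xi+\delta'\nu)|\le C\delta^\varepsilon,\qquad0<\delta'<\delta\le\delta_0.$$

Hence $g_v(\xi+\delta\nu(\xi))$ converges uniformly, as $\delta\to0$, to a continuous function of $(\xi,v)$.

*Step 3: a finite cover.* Fix a pair $(\xi_0,v_0)$, and let $\psi$ be the imaginary part of the limit there. For $u\in\mathbb D$ near $\xi_0$, choose a nearest boundary point $\xi$. Let $v$ be the normalized projection of $v_0$ onto $\nu(\xi)^\perp$. As $u\to\xi_0$ we have $(\xi,v)\to(\xi_0,v_0)$, and so $\operatorname{Im}g_v(u)\to\psi$.

Since $2\theta<\pi/2$, (8) yields an open ball $U$ centered at $\xi_0$ such that

$$|\operatorname{Im}g_x(u)-\psi|<\pi/2\qquad(u\in\mathbb D\cap U,\ x\ne0).$$

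Each interior point also has such a ball and angle, because $\varphi_F$ is continuous. Finitely many of these balls cover $\overline{\mathbb D}$.

On each convex set $\mathbb D\cap U$, the Hermitian part of $\mathrm e^{-\mathrm i\psi}F'$ is positive definite. For distinct points $u$ and $u+x$ of this set,

$$\operatorname{Re}\bigl(\mathrm e^{-\mathrm i\psi}x^*(F(u+x)-F(u))\bigr)=\int_0^1\operatorname{Re}\bigl(\mathrm e^{-\mathrm i\psi}h_x(u+tx)\bigr)\,\mathrm dt>0.$$

So $F$ is injective on each set of the cover, which proves the last assertion. ∎

## 4 Examples and Lower Bounds

In this section we write $u=(u_1,y)$ with $y\in\mathbb C^{n-1}$, and we put $z=1+u_1$ and $\chi=\arg z$. For $0<p\le1$ let

$$\mathbb D_p=\{u:\ |u_1|^2+\|y\|^{1+p}<1\}.$$

This is a bounded convex domain with $C^{1,p}$ boundary, and $\mathbb D_1=\mathbb B$. On $\mathbb D_p$,

$$|z|<2,\qquad|\chi|<\pi/2,\qquad\|y\|^{1+p}<2|z|\cos\chi.\tag{15}$$

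Powers of $z$ are principal values.

**Lemma 4** *Let $\Lambda\ge1$. Let $Y$ and $K$ be holomorphic for $\operatorname{Re}z>0$, with $Y$ free of zeros and $K'=\Lambda z^{-s}Y$. Suppose that, on $\mathbb D_p$,*

$$|z|^s\|y\|^2\left|\frac{Y'}Y\right|^2\le\frac\Lambda4\sin^2\theta\cos\theta\cos\chi,\qquad|z|^s\|y\|^2\left|\frac{Y''}Y\right|\le\frac\Lambda2\sin\theta\cos\chi.\tag{16}$$

*Then the map*

$$F(u)=\begin{pmatrix}K(z)+\frac12Y'(z)\,y^{\mathrm T}y\\ Y(z)\,y\end{pmatrix}\tag{17}$$

*has complex symmetric Jacobians and belongs to $\mathcal S(\mathbb D_p,\theta)$. Each numerical range lies in an open sector of half-angle $\theta$.*

**Proof** The Jacobian is the symmetric arrowhead matrix

$$F'(u)=Y\begin{pmatrix}\Lambda z^{-s}+\frac{Y''}{2Y}y^{\mathrm T}y&\frac{Y'}Yy^{\mathrm T}\\[2pt] \frac{Y'}Yy&I\end{pmatrix}.$$

The assertion about the numerical range is unaffected by nonzero scalar factors and by congruence. Using the congruence $\operatorname{diag}((|z|^s/\Lambda)^{1/2},I)$, we may therefore replace $F'(u)$ by

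$$A=\mathrm e^{\mathrm is\chi/2}\begin{pmatrix}\mathrm e^{-\mathrm is\chi}+\eta_0&\eta^{\mathrm T}\\ \eta&I\end{pmatrix}.$$

By (16),

$$|\eta_0|\le\tfrac14\sin\theta\cos\chi,\qquad\|\eta\|^2\le\tfrac14\sin^2\theta\cos\theta\cos\chi .$$

Since $A$ is symmetric, its numerical range lies in the interior of $\Sigma_\theta$ if both real symmetric matrices $\pm\operatorname{Im}(\mathrm e^{\pm\mathrm i\theta}A)$ are positive definite.

Put $\mu_\pm=\sin(\theta\pm s|\chi|/2)$, and note that $s|\chi|/2=2\theta|\chi|/\pi<\theta$. Concavity of the sine and its addition formula give

$$\mu_+\ge\mu_-\ge\Bigl(1-\frac{2|\chi|}\pi\Bigr)\sin\theta\ge\frac2\pi\sin\theta\cos\chi,\qquad\mu_+\ge\sin\theta\cos\theta.$$

Hence $|\eta_0|\le\mu_-/2$ and $\|\eta\|^2<\mu_-\mu_+/2$.

In each of the two real matrices, the lower diagonal block is $\mu_+I$ or $\mu_-I$. The first diagonal entry is then at least $\mu_-/2$ or $\mu_+/2$, respectively. The off-diagonal column has norm at most $\|\eta\|$. Both Schur complements are therefore positive. ∎

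**Example 1** (Largest turning on the ball) Let $0<\theta<\pi/2$ and $\Lambda\ge1$. Put

$$\kappa=\min\Bigl\{s,\frac{1+s}2\Bigr\},\qquad a=\frac1{16}\sin\theta\sqrt{\Lambda\cos\theta},$$

and take (17) with

$$Y(z)=\exp\Bigl(\mathrm ia\int_1^zt^{-\kappa}\,\mathrm dt\Bigr),\qquad K(z)=\Lambda\int_1^zt^{-s}Y(t)\,\mathrm dt.$$

Then $|Y'/Y|=a|z|^{-\kappa}$ and $|Y''/Y|\le a^2|z|^{-2\kappa}+a\kappa|z|^{-\kappa-1}$. Both $1+s-2\kappa$ and $s-\kappa$ lie in $[0,1]$, and $\kappa<3/2$. By (15) with $p=1$, the left sides of (16) are at most $4a^2\cos\chi$ and $(4a^2+6a)\cos\chi$. Hence (16) holds, and $F\in\mathcal S(\mathbb B,\theta)$.

At $u=(-r,0)$ we have

$$F'(u)=\mathrm e^{\mathrm i\psi(r)}\operatorname{diag}\bigl(\Lambda(1-r)^{-s},1,\dots,1\bigr),\qquad\psi(r)=-a\int_0^r(1-t)^{-\kappa}\,\mathrm dt.\tag{18}$$

Thus $\Lambda_F=\Lambda$ and $\varphi_F(u)-\varphi_F(0)=\psi(r)$. If $s\ge1$, the integral in (18) equals $J_\theta(r)$. If $s<1$ and $\varepsilon=(1-s)/2$, it equals $(1-(1-r)^{2\varepsilon})/(2\varepsilon)$, which is at least $J_\theta(r)/2$.

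**Example 2** (Infinitely many solutions on the ball) Let $a=1/6$ and

$$F(u)=\begin{pmatrix}\dfrac{z^{\mathrm ia}-1}{\mathrm ia}+\dfrac{\mathrm ia}2z^{\mathrm ia-1}y^{\mathrm T}y\\[6pt] z^{\mathrm ia}y\end{pmatrix}.$$

This is (17) with $\theta=\pi/4$, $\Lambda=1$ and $Y=z^{\mathrm ia}$. By (15), conditions (16) follow from $2a^2<\sqrt2/16$ and $2a\sqrt{1+a^2}<\sqrt2/4$.

We have $F'(0)=I$. At every point of $\mathbb B$, some rotation of $F'(u)$ has positive definite real and imaginary parts. Nevertheless, $F$ vanishes at all the points

$$(\mathrm e^{-12\pi j}-1,\ 0),\qquad j=0,1,2,\dots$$

By Sect. 2.2, the retuned method converges locally to each of them, with the factor $3-2\sqrt2$ per sweep.

**Example 3** (Hölder boundaries) Let $0<p\le1$ and $\theta=\theta_p$, so that $s=2p/(1+p)$. Put $c=2\mathrm e^{-2\pi}$ and

$$Y(z)=z^{4\mathrm i}-\frac{c(1-s)}{1-s+4\mathrm i},\qquad K(z)=\frac{\Lambda z^{1-s}(z^{4\mathrm i}-c)}{1-s+4\mathrm i}.$$

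Then $K'=\Lambda z^{-s}Y$. The constant term of $Y$ has modulus at most $c/4$, while $|z^{4\mathrm i}|=\mathrm e^{-4\chi}>c/2$. Therefore

$$|Y|\ge\tfrac12|z^{4\mathrm i}|,\qquad|Y'/Y|\le8|z|^{-1},\qquad|Y''/Y|\le33|z|^{-2}.$$

Since $2/(1+p)=2-s\in[1,2]$, (15) gives $|z|^s\|y\|^2\le4|z|^2\cos\chi$. So (16) holds for all sufficiently large $\Lambda$.

The resulting map (17) vanishes where $y=0$ and

$$z=\exp\Bigl(-\frac{\pi j}2+\mathrm i\Bigl(\frac\pi2-\frac{\ln2}4\Bigr)\Bigr),\qquad j\in\mathbb Z.$$

These points lie in $\mathbb D_p$ for all large $j$. The phase is also unbounded, because $Y$ is a diagonal entry of $F'$ and its continuous argument is $4\ln|z|+O(1)$.

Examples 1–3 prove that Theorems 1 and 2 are sharp in the following sense.

**Theorem 3** *Let $n\ge2$.*

(i) *For $0<\theta<\pi/2$ and $\Lambda\ge1$, there is an $F\in\mathcal S(\mathbb B,\theta)$ with complex symmetric Jacobians and $\Lambda_F=\Lambda$ such that*

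$$\max_{\|u\|\le r}|\varphi_F(u)-\varphi_F(0)|\ge\frac{\sin\theta\sqrt{\cos\theta}}{32}\sqrt\Lambda\,J_\theta(r),\qquad0<r<1.$$

(ii) *For $0<p\le1$, there is an $F\in\mathcal S(\mathbb D_p,\theta_p)$ with complex symmetric Jacobians, unbounded phase and infinitely many zeros.*

In particular, for $\theta<\pi/4$ the largest possible turning on the whole ball lies between two absolute constant multiples of $\theta\sqrt\Lambda/(\pi-4\theta)$.

We finally compare fixed parameters with the factor $q(\theta)$ that retuning guarantees. Every $u\in\mathbb B$ solves $F(u)=f$ for some $f$, so the relevant quantity is the worst spectral radius over the ball.

**Corollary 1** *Let $n\ge2$, $0<\theta\le\pi/4$ and $\Lambda\ge1$.*

(i) *Suppose that $F\in\mathcal S(\mathbb B,\theta)$ has complex symmetric Jacobians, $\Lambda_F\le\Lambda$, and $\theta\sqrt\Lambda\le1/50$. Then a constant multiple of $F$ has $W(u)\succ0$ and $T(u)\succ0$ throughout $\mathbb B$. Moreover, one fixed triple $(\alpha,\beta,\varphi)$ gives*

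$$\rho(Q(u))\le1700\,\Lambda\,q(\theta)\qquad\text{for all }u\in\mathbb B.$$

(ii) *For the map of Example 1 and any fixed real triple $(\alpha,\beta,\varphi)$, there is a point $u\in\mathbb B$ at which either $W_\varphi(u)$ is singular or*

$$\rho(Q(u))\ge\Lambda\,q(\theta)/2200.$$

*If $\theta\sqrt\Lambda\ge70$, the first alternative occurs for every $\varphi$.*

**Proof** We use the bounds $t^2/4\le q(t)\le0.28\,t^2$ for $0<t\le\pi/4$.

(i) Since $\theta\le1/50$, Theorem 1 gives $|\varphi_F-\varphi_F(0)|\le37\theta\sqrt\Lambda$. All numerical ranges of $\mathrm e^{-\mathrm i\varphi_F(0)}F'$ therefore lie in $\Sigma_\Theta$, where $\Theta=38\theta\sqrt\Lambda<\pi/4$. The required multiple is $\mathrm e^{\mathrm i(\pi/4-\varphi_F(0))}F$. With $\varphi=\varphi_F(0)$ and $\alpha=\beta=1-q(\Theta)$, (7) gives $\rho(Q(u))=q(\Theta)\le1700\Lambda q(\theta)$.

(ii) For $\theta\le\pi/4$ we have $\sin\theta\sqrt{\cos\theta}\ge3\theta/4$. Hence $a>\Omega:=\theta\sqrt\Lambda/22$, and the angle $\psi$ in (18) takes every value in $[-\Omega,0]$. At the corresponding points, $W_\varphi$ is $\cos(\psi-\varphi)$ times a positive diagonal matrix. If $\theta\sqrt\Lambda\ge70$, then $\Omega>\pi$ and this cosine vanishes somewhere.

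Suppose now that the cosine never vanishes. Then $\Omega<\pi$ and $W_\varphi^{-1}T_\varphi=\tan(\psi-\varphi)I$. So there are two points at which $\mu^2=\tan^2t_1$ and $\mu^2=\tan^2t_2$, where

$$0\le t_1<t_2<\pi/2,\qquad t_2-t_1\ge\Omega/2.$$

Let $\rho$ be the larger of the two spectral radii. We claim that $\rho\ge\tan^2(\Omega/4)$. This is clear if $\rho\ge1$.

Otherwise, consider the value of (6) at $\lambda=1$, which is $\alpha\beta\sec^2t_j$. Both roots have modulus at most $\rho$, so the modulus of this value lies in $[(1-\rho)^2,(1+\rho)^2]$ for $j=1,2$. Thus $\cos t_1/\cos t_2\le(1+\rho)/(1-\rho)$, and

$$\rho\ge\frac{\cos t_1-\cos t_2}{\cos t_1+\cos t_2}=\tan\frac{t_1+t_2}2\tan\frac{t_2-t_1}2\ge\tan^2\frac\Omega4 .$$

Finally, $\tan^2(\Omega/4)\ge\Lambda\theta^2/88^2\ge\Lambda q(\theta)/2200$. ∎

## 5 Conclusion

Retuning the rotation extends MN-PAGSOR to systems whose sector turns with the point, but for $n\ge2$ holomorphy limits this extension. On the ball we have determined the largest possible turning, up to factors that depend only on $\theta$ and not on the dimension. When $\theta\sqrt\Lambda$ is small, the extension contains only constant multiples of the systems of [6]. When $\theta\sqrt\Lambda$ is large, every fixed rotation can fail. The half-angle $\pi/4$, with its factor $3-2\sqrt2$, is exactly where unbounded turning and infinitely many solutions become possible on the ball. For convex domains with $C^{1,p}$ boundary, the sharp value is $\pi p/(2+2p)$.

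The numerical constants have not been optimized. The bound on the number of solutions in Theorem 2 is not explicit, and its best dependence on $n$, $\theta$ and $\Lambda$ remains open.
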